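# The Sharp Lipschitz Constant of Additive Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

One-Lipschitz Self-Attention (OLSA) certifies a Transformer by dividing each additive attention layer by a bound on its Lipschitz constant. For $N$ tokens in a Frobenius ball of normalized radius $t$, the bound proposed with the layer is $1+t\sqrt N/2$. We determine the true worst-case constant in closed form, up to a factor $1+o(1)$ as $N\to\infty$, uniformly in the radius and for any width and number of heads. It has three thresholds, at $t\approx\frac12\log N$, $\log N$ and $\sqrt2\log N$. Below the first, the constant tends to 1. Above the last, the proposed bound is false, and we identify the missing term. We then treat tokens of normalized norm at most $\tau$, the setting in which OLSA is used. There we replace the bound $1+\tau N/2$ by one that does not depend on $N$. It is within a factor $4/3$ of the best length-independent bound for every $\tau$, and asymptotically exact for small and large $\tau$. For 512 unit-norm tokens at unit temperature, the divisor falls from 129 to 2.25.

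## 1 Introduction

A Lipschitz bound turns the margin of a classifier into a deterministic robustness certificate (Tsuzuku et al., 2018). Such bounds are hard to obtain for Transformers, because attention multiplies the input by weights that also depend on the input. The OLSA paper (Anonymous) addresses this with additive scores, orthogonal weights and bounded inputs. Its Theorem 4.1 states that on the ball $\|X\|_F\le c$, at temperature $\alpha_1$, the unscaled layer has Lipschitz constant at most

$$1+\frac{c\sqrt N}{4\alpha_1}.\tag{1}$$

The output is then divided by this number. With normalized embeddings, $c$ is proportional to $\sqrt N$, so the divisor is of order $N$.

A divisor that is too large suppresses the attention output, and one that is too small invalidates the certificate. We show that (1) errs in both directions, depending on the parameters, and we find the constant that should replace it.

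We first dominate the derivative of the whole multi-head layer by a rank-one matrix plus a multiple of the identity. We then optimize the attention weights and the values together, using the fact that the same token norms limit both. Explicit two-dimensional layers give matching lower bounds.

**Technical contributions.**

- Under the hypotheses of the OLSA theorem, we find the worst-case Lipschitz constant up to a factor $1+O(\log\log N/\log N)$ at every radius, together with explicit bounds for finite $N$ (Theorem 4.1).
- We disprove (1) with a GroupSort layer. When $c$ is proportional to $\sqrt N$, we determine the constant up to an additive $O(1)$.
- For bounded tokens, we improve the dependence on length from $O(N)$ to $O(1)$, with the sharp dependence on the token norm (Theorem 4.2). A single input projection then makes the certificate valid for all perturbations (Corollary 4.3).

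## 2 Related Work

**Lipschitz bounds for attention.** Kim et al. (2021) show that dot-product attention is not globally Lipschitz, and prove an $O(\sqrt N\log N)$ bound for a distance-based variant. Dasoulas et al. (2021) give a derivative bound for general scores. For dot-product attention on bounded tokens, Castin et al. (2024) prove an $O(\sqrt N)$ bound and study a length-independent mean-field bound. Their lower bounds use two unbalanced clusters of tokens, an idea that we also use. Yudin et al. (2025) obtain bounds that depend on the attention map. Furuya et al. (2026) construct Transformers that are 1-Lipschitz in the query for a fixed context. We know of no earlier matching bounds for the additive layer.

**Softmax at long sequence lengths.** The Euclidean Lipschitz constant of softmax is $1/2$ (Alghamdi et al., 2022; Nair, 2025). Catellier et al. (2023) show that it is $O(1/N)$ on a fixed ball of logits. Chen et al. (2025) find a phase transition at score scale $\log N$ for dot-product attention on near-simplex configurations. Our thresholds are on the same scale, but concern the worst case over all inputs.

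## 3 Background

### 3.1 Lipschitz Constants and Certificates

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf 1$ for the all-ones vector. Logarithms are natural. Lipschitz constants of maps on sequences refer to the Frobenius norm. If the logits of a classifier are $L$-Lipschitz and the two largest differ by $\mathcal M$ at $X$, then the prediction is constant on the open ball of radius $\mathcal M/(\sqrt2L)$ around $X$.

### 3.2 The Softmax Jacobian

At $p=\operatorname{softmax}(s)$, the Jacobian is the positive semidefinite matrix $J(p)=\operatorname{diag}(p)-pp^\top$. Thus $(J(p)z)_j=p_j(z_j-\langle p,z\rangle)$. Let $p_{(k)}$ be the $k$-th largest entry of $p$. We use

$$\|J(p)\|\le p_{(1)}(1-p_{(1)}+p_{(2)})\le\min\{p_{(1)},\tfrac12\},\tag{2}$$

$$\|J(p)\|\le 1-\|p\|^2,\qquad \|J(p)z\|_1\le\sqrt{z^\top J(p)z}.\tag{3}$$

Inequality (2) is due to Yudin et al. (2025, Section 4). The first part of (3) bounds the largest eigenvalue by the trace. The second bounds a mean absolute deviation by a standard deviation.

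## 4 Sharp Bounds for Additive Self-Attention

### 4.1 The Layer and Its Worst-Case Constants

**Definition 4.1 (OLSA layer; Anonymous).** For tokens $x_1,\dots,x_N\in\mathbb R^d$ and heads $h=1,\dots,H$, let

$$s^h_{ij}=\frac1{\alpha_1}W^S_h\,\sigma\Big(\frac{W^Q_hx_i+W^K_hx_j}{2}\Big),\qquad p^h_{i\cdot}=\operatorname{softmax}(s^h_{i\cdot}),\qquad y^h_i=\frac1{\alpha_2}\sum_jp^h_{ij}W^V_hx_j .$$

Here $W_h^Q,W_h^K,W_h^V\in\mathbb R^{(d/H)\times d}$ and $W_h^S\in\mathbb R^{1\times(d/H)}$. The output $y_i$ concatenates the $y_i^h$.

We call the layer *admissible* if the stacked matrices $W^Q,W^K,W^V$ are orthogonal, each $W_h^S$ has norm 1, and $\sigma$ is 1-Lipschitz. These are the hypotheses of the OLSA theorem. Our upper bounds need only that the weight matrices have norm at most 1.

**Definition 4.2.** Set $\alpha_2=1$, and take the supremum of the Lipschitz constant over admissible layers of all widths and head counts. We denote this supremum by

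- $\Lambda(N,t)$ on the *Frobenius ball* $\|X\|_F\le c$, where $t=c/(2\alpha_1)$;
- $\Lambda^{\rm tok}(N,\tau)$ on the *token ball* $\max_i\|x_i\|\le R$, where $\tau=R/(2\alpha_1)$.

A rescaling in Appendix A shows that the radius and temperature enter only through these ratios. In this notation, (1) asserts that $\Lambda(N,t)\le1+t\sqrt N/2$. On the token ball, the OLSA paper takes $t=\tau\sqrt N$ and obtains $1+\tau N/2$.

### 4.2 Lipschitz Constant on the Frobenius Ball

For $N\ge4$, $t>0$ and $k=1,2,3$, define

$$\pi_k=\frac1{k+(N-k)\exp\big(-t\sqrt{N/(k(N-k))}\big)},\qquad \lambda=\min\{\pi_1,\tfrac12\},\qquad \nu=\frac1{2+(N-2)e^{-t/\sqrt2}},$$

$$\mu=\max\{\lambda(1-\lambda),\ \nu\},\qquad \Psi(N,t)=\sqrt{1+N\mu^2t^2}.$$

**Theorem 4.1 (Sharp Lipschitz constant of the OLSA layer).** *Let $N\ge4$ and $t>0$.*

*(a) For an absolute constant $C_0$,*

$$\Psi(N,t)\le\Lambda(N,t)\le\Big(1+C_0\frac{\log\log N}{\log N}\Big)\Psi(N,t).$$

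*(b) With $\gamma=\min\{\frac12,\ \lambda(1-\lambda)+\pi_1\pi_2\}$, $\delta=\lambda\min\{t,2\}$ and $m=t\sqrt\gamma$,*

$$\Lambda(N,t)\le\sqrt{1+4m+N(\delta+\gamma t)^2}+m\le1+3\sqrt N\lambda t\le\sqrt{37}\,\Psi(N,t).$$

*(c) If $t\ge\sqrt2$, then*

$$\nu\sqrt N\,(t+\sqrt2)\le\Lambda(N,t)\le\frac{\sqrt N}{2}(t+\sqrt2)+\frac{3t}{\sqrt N}.$$

*All the lower bounds hold already for $d=2$, one head and the GroupSort activation.*

The two terms in $\mu$ come from two extremal inputs. In the first, one token receives weight $\lambda$ from every query. In the second, two tokens with opposite values each receive weight $\nu$. The main work is to show that no intermediate input, and no combination of heads, does better to leading order. The proof is in Appendix A.

**Remark.** For $t=\beta\log N$ with fixed $\beta>0$ and $N\to\infty$, part (a) gives

$$\Lambda(N,t)\sim\begin{cases}1,&\beta<1/2,\\ tN^{\beta-1/2},&1/2\le \beta<1,\\ t\sqrt N/4,&1\le \beta<\sqrt2,\\ t\sqrt N/3,&\beta=\sqrt2,\\ t\sqrt N/2,&\beta>\sqrt2.\end{cases}$$

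It also describes the transitions. For example, if $t=\frac12\log N-\log\log N+\Delta$ with $\Delta$ fixed, then $\Lambda\to\sqrt{1+e^{2\Delta}/4}$.

**Comparison with the bound in the OLSA paper.** For $\beta<1$, the bound (1) is too large by a power of $N$. For $\beta>\sqrt2$ and large $N$, part (c) shows that it is too small. It also fails for every fixed $N\ge4$ once $t$ is large, because $\nu\to1/2$ exponentially fast. In the scaling $t=\tau\sqrt N$ with $\tau$ fixed, part (c) gives

$$\Lambda(N,\tau\sqrt N)=\frac{\tau N}{2}+\sqrt{\frac N2}+O_\tau(1),$$

so (1) omits the term $\sqrt{N/2}$.

Two steps of the original proof fail. Its Step 3 takes softmax to be $1/4$-Lipschitz. Its Step 4 takes a row-stochastic matrix to have spectral norm at most 1, although that norm can be $\sqrt N$.

### 4.3 Lipschitz Constant on the Token Ball

The last formula shows that a divisor of order $N$ is necessary on the Frobenius ball of radius $R\sqrt N$. However, the inputs responsible put their whole norm into two tokens, which normalized embeddings never do. To exploit this, define

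$$\kappa(\tau)=\max_{0\le w\le1}\sqrt{1-w^2}\,(\cosh\tau+w\sinh\tau),\qquad T(\tau)=\cosh\tau+\tau\kappa(\tau)+\tau .$$

The maximum is attained at $w=2\sinh\tau/\big(\cosh\tau+\sqrt{\cosh^2\tau+8\sinh^2\tau}\big)$.

**Theorem 4.2 (Length-independent bound).** *Let $\tau>0$.*

*(a) For every $N\ge1$,*

$$\Lambda^{\rm tok}(N,\tau)\le T_N(\tau):=\min\{\cosh\tau,\sqrt N\}+\tau\min\{\kappa(\tau),\sqrt{N/2}\}+\tau\le T(\tau).$$

*(b) Conversely, $\sup_N\Lambda^{\rm tok}(N,\tau)\ge\max\{1+2\tau,\ \tau\kappa(\tau),\ \frac34T(\tau)\}$. In particular,*

$$\sup_N\Lambda^{\rm tok}(N,\tau)=\begin{cases}1+2\tau+O(\tau^2),&\tau\to0,\\[2pt] \big(\frac{3\sqrt3}{8}+o(1)\big)\,\tau e^\tau,&\tau\to\infty.\end{cases}$$

*(c) For every $N\ge9$, we have $T_N(\tau)<1+\tau N/2$.*

The three terms of $T$ account for the values, the keys and the queries. Moving one key affects all $N$ outputs, but each effect carries an attention weight of size $O_\tau(1/N)$. We solve the resulting extremal problem exactly, which gives $\kappa$. The proof is in Appendix B.

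**Comparison with general attention bounds.** The bound of Dasoulas et al. (2021, Lemmas 1 and 3) has the value term $e^\tau$. Its score term is of order $\tau\sqrt N$ for additive attention in the worst case, because one key changes a score in every row. Their normalization removes this growth by shrinking the scores, whereas Theorem 4.2 leaves the scores unchanged. The mean-field bound stated by Castin et al. (2024) concerns a single dot-product head and has order $\tau e^{2\tau}$ when $\tau$ bounds the logits. For additive attention we obtain the order $\tau e^\tau$ with its exact coefficient, and no loss in the number of heads.

### 4.4 The Overall Transformer

A certificate must also cover perturbed inputs that leave the domain. Let $\Pi_R$ project each token onto the ball of radius $R$. It leaves clean embeddings of norm at most $R$ unchanged.

**Corollary 4.3.** *Consider a classifier that first applies $\Pi_R$ and then any sequence of the following maps:*

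- *admissible OLSA layers with $\alpha_2\ge T_N(R/(2\alpha_1))$;*
- *tokenwise 1-Lipschitz maps that fix the origin;*
- *averages of the identity with a composition of such maps.*

*Suppose that it ends with the pooling $N^{-1/2}\sum_ix_i$ and a linear map $W$. Then it is $\|W\|$-Lipschitz on all of $\mathbb R^{N\times d}$.*

The proof is in Appendix C. By Theorem 4.2(c), the corollary also shows that the original divisor is safe for $N\ge9$ once the projection is added.

## 5 Evaluation

We evaluate the formulas at $\alpha_1=1$. We have not trained models, and make no claim about test accuracy.

**Bounded tokens.** Table 1 uses token norm $R=1$, from the worked example in the OLSA paper, and $R=4$, from its experiments.

Table 1: The divisor $\alpha_2$ on the token ball. Our values are rounded up.

| $R$ | $N$ | OLSA paper | Theorem 4.2 |
|---|---|---|---|
| 1 | 20 | 6 | 2.25 |
| 1 | 128 | 33 | 2.25 |
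| 1 | 512 | 129 | 2.25 |
| 4 | 20 | 21 | 12.09 |
| 4 | 128 | 129 | 15.42 |
| 4 | 512 | 513 | 15.42 |

**A concrete counterexample.** Take $N=20$ and the Frobenius ball with $c=4\sqrt{20}$. Then (1) equals 21. However, $t=2\sqrt{20}$ and $\nu>0.492$, so Theorem 4.1(c) gives a GroupSort layer with Lipschitz constant greater than $22.7$.

## 6 Conclusion

We have determined the worst-case Lipschitz constant of the OLSA layer asymptotically, at every radius. On bounded tokens, we have shown that the layer needs no length-dependent divisor. Exact values at finite $N$ remain open, as does the effect of the smaller divisor on trained models.

## References

W. Alghamdi, H. Hsu, H. Jeong, H. Wang, P. W. Michalak, S. Asoodeh, and F. P. Calmon. Beyond Adult and COMPAS: Fairness in multi-class prediction. arXiv:2206.07801, 2022.

C. Anil, J. Lucas, and R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.

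Anonymous. Certifiably robust Transformers with 1-Lipschitz self-attention. Manuscript submitted for double-blind review.

V. Castin, P. Ablin, and G. Peyré. How smooth is attention? *ICML*, 2024.

R. Catellier, S. Vaiter, and D. Garreau. On the robustness of text vectorizers. arXiv:2303.07203, 2023.

S. Chen, Z. Lin, Y. Polyanskiy, and P. Rigollet. Critical attention scaling in long-context transformers. arXiv:2510.05554, 2025.

G. Dasoulas, K. Scaman, and A. Virmaux. Lipschitz normalization for self-attention layers with application to graph neural networks. *ICML*, 2021.

T. Furuya, D. Murari, and C.-B. Schönlieb. Approximation theory for Lipschitz continuous Transformers. arXiv:2602.15503, 2026.

H. Kim, G. Papamakarios, and A. Mnih. The Lipschitz constant of self-attention. *ICML*, 2021.

P. Nair. Softmax is 1/2-Lipschitz: A tight bound across all $\ell_p$ norms. arXiv:2510.23012, 2025.

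Y. Tsuzuku, I. Sato, and M. Sugiyama. Lipschitz-margin training: Scalable certification of perturbation invariance for deep neural networks. *NeurIPS*, 2018.

N. Yudin, S. Kudriashov, A. Gaponov, and M. Rakhuba. Pay attention to attention distribution: A new local Lipschitz bound for Transformers. arXiv:2507.07814, 2025.

## A Proof of Theorem 4.1

Divide both input and output by $2\alpha_1$. This preserves the Lipschitz constant and changes the radius to $t$, or to $\tau$ for the token ball. The scores become

$$s_{ij}^h=g_h(W_h^Qx_i+W_h^Kx_j),\qquad g_h(\zeta)=W_h^S\,\alpha_1^{-1}\sigma(\alpha_1\zeta),$$

and each $g_h$ is 1-Lipschitz. The substitution $\sigma\mapsto\alpha_1^{-1}\sigma(\alpha_1\,\cdot)$ is a bijection of the 1-Lipschitz activations and fixes GroupSort.

Both domains are convex. Along a unit-speed segment in the domain, the scores and outputs are Lipschitz functions of time. It therefore suffices to bound $\|\dot Y\|_F$ at the times when all scores are differentiable. Fix such a time, and put $r_j=\|x_j\|$ and $\xi_j=\|\dot x_j\|$, so that $\|\xi\|=1$. Steps 1 and 2 apply to either domain.

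**Step 1: One output row.** *Fix $i$. There are $\theta_h\ge0$ with $\sum_h\theta_h^2=1$, and vectors $s^h,z^h\in\mathbb R^N$ with*

$$\sum_h(s^h_j)^2\le r_j^2,\qquad\sum_h(z_j^h)^2\le r_j^2,\tag{4}$$

*such that $p^h:=p^h_{i\cdot}=\operatorname{softmax}(s^h)$ and*

$$\|\dot y_i\|\le\langle v+b,\xi\rangle+\xi_i\max_h\|J(p^h)z^h\|_1,\tag{5}$$

*where*

$$v_j=\Big(\sum_h\theta_h^2(p_j^h)^2\Big)^{1/2},\qquad b_j=\Big(\sum_h\theta_h^2\,(J(p^h)z^h)_j^2\Big)^{1/2}.$$

Choose such weights $\theta_h$ and unit vectors $u^h$ so that $\|\dot y_i\|=\sum_h\theta_h\langle u^h,\dot y_i^h\rangle$. Set $z_j^h=\langle u^h,W_h^Vx_j\rangle$ and $s_j^h=s^h_{ij}-g_h(W_h^Qx_i)$. Then $|s_j^h|\le\|W_h^Kx_j\|$ and $|z^h_j|\le\|W_h^Vx_j\|$, which gives (4). Differentiation gives

$$\langle u^h,\dot y_i^h\rangle=\sum_jp_j^h\langle u^h,W_h^V\dot x_j\rangle+\sum_j(J(p^h)z^h)_j\,\dot s_{ij}^h,\qquad|\dot s_{ij}^h|\le\|W_h^K\dot x_j\|+\|W_h^Q\dot x_i\|.$$

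Multiply by $\theta_h$ and sum over $h$. Cauchy–Schwarz in $h$, applied separately to the value, key and query terms, yields (5).

**Step 2: All rows.** *Suppose that $m>0$ bounds $\|J(p^h)z^h\|_1$ for all rows and heads. Then, for the vector $a=v+b$ of some row,*

$$\|\dot Y\|_F\le L:=\|\mathbf 1a^\top+mI\|\le\sqrt N\|a\|+m.\tag{6}$$

*Moreover, for $N\ge2$ and any nonnegative vector $a$, this matrix norm is the positive root of*

$$L\,(L-\sqrt N\|a\|)=m\,(m+\|a\|_1).\tag{7}$$

For (6), use (5) and choose the row that maximizes $\langle a,\xi\rangle$.

For (7), take an orthonormal basis that starts with $\mathbf 1/\sqrt N$ and whose first two vectors span a plane containing $a$. The matrix becomes

$$\begin{pmatrix}\|a\|_1+m&q\\0&m\end{pmatrix}\oplus mI,\qquad \|a\|_1^2+q^2=N\|a\|^2.$$

The determinant and Frobenius norm of the $2\times2$ block show that its singular values have product $m(m+\|a\|_1)$ and difference $\sqrt N\|a\|$. The larger one is at least $m$, so it equals $L$.

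**Step 3: Softmax on a ball.** *If $\|s\|\le t$ and $p=\operatorname{softmax}(s)$, then*

$$p_{(k)}\le\pi_k,\qquad\|J(p)\|\le\gamma\le\lambda,\qquad\|p-\mathbf 1/N\|\le\delta,\qquad\|p-\mathbf 1/N\|_1\le\sqrt\gamma\,\|s\|.\tag{8}$$

Let $s_+$ be the mean of the $k$ largest scores and $s_-$ the mean of the others. Cauchy–Schwarz gives $s_+-s_-\le t\sqrt{1/k+1/(N-k)}$. Jensen's inequality then gives

$$p_{(k)}\le \frac{e^{s_+}}{ke^{s_+}+(N-k)e^{s_-}}\le\pi_k.$$

Hence (2) gives $\|J(p)\|\le\gamma$. Since $2(N-2)\ge N-1$, we have $\pi_2\le\pi_1$, and so $\gamma\le\lambda$.

Next, write

$$p-\mathbf 1/N=\int_0^1J(\operatorname{softmax}(\beta s))\,s\,d\beta.$$

With (3), this proves the $\ell_1$ bound. It also gives $\|p-\mathbf 1/N\|\le\lambda t$.

It remains to show that $\|p-\mathbf 1/N\|\le2\lambda$. If $\lambda=1/2$, this holds because $\|p-\mathbf 1/N\|\le\|p\|\le1$. Otherwise, regard $\pi_1$ as a function of the radius. On $[0,t]$ it satisfies $\pi_1'\ge\pi_1(1-\pi_1)\ge\pi_1/2$. The integral formula and (2) give $\|p-\mathbf 1/N\|\le\int_0^t\pi_1\le2\pi_1(t)=2\lambda$.

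**Step 4: Proof of (b).** Define

$$\Gamma=\sup\big\{\|J(\operatorname{softmax}(s))z\|:\ |s_j|\le r_j,\ |z_j|\le r_j\text{ for all }j,\ \|r\|\le t\big\}.$$

By (8), $\Gamma\le\gamma t$. By (3), (4) and (8), Step 2 applies with $m=t\sqrt\gamma$.

Put $\tilde v_j=(\sum_h\theta_h^2(p_j^h-1/N)^2)^{1/2}$. Then $0\le a\le\mathbf 1/N+\tilde v+b$ entrywise, with $\|\tilde v\|\le\delta$ and $\|b\|\le\Gamma$. Furthermore,

$$\|\tilde v+b\|_1\le\sum_h\theta_h\big(\|p^h-\mathbf 1/N\|_1+\|J(p^h)z^h\|_1\big)\le\sqrt\gamma\sum_h\theta_h(\|s^h\|+\|z^h\|)\le2m,$$

where the last inequality uses (4) and Cauchy–Schwarz. Thus $\|a\|_1\le1+2m$. Expanding $N\|\mathbf 1/N+\tilde v+b\|^2$ and using (6), we obtain

$$\Lambda\le\sqrt{1+4m+N(\delta+\Gamma)^2}+m.\tag{9}$$

This proves the first inequality of (b).

Let $q=\sqrt N\lambda t$. Since $\gamma\le\lambda$ and $\lambda\ge1/N$, we have $m\le q$ and $\sqrt N(\delta+\gamma t)\le2q$. This gives the second inequality. Finally, $\lambda\le2\mu$, so $1+3q\le1+6\sqrt N\mu t\le\sqrt{37}\,\Psi$.

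**Step 5: The upper bound in (c).** Let $\ell=\sum_h\theta_h^2\|J(p^h)\|\in[0,\frac12]$. By (2) and (3), $\|v\|^2\le1-\ell$ and $\|b\|^2\le t^2\ell/2$. For $t\ge\sqrt2$, the function $\sqrt{1-\ell}+t\sqrt{\ell/2}$ is nondecreasing on $[0,\frac12]$. With $\bar m=t/\sqrt2\ge m$, it follows that

$$\sqrt N\|a\|\le A:=\frac{\sqrt N}2(t+\sqrt2)=\sqrt{N/2}\,(1+\bar m).$$

If $L>A$, then (7) and $\|a\|_1\le1+2\bar m$ give $L-A\le\bar m(1+3\bar m)/A\le3t/\sqrt N$.

**Step 6: An inequality for two tokens.** *Let $p_1,p_2>0$ with $p_0=1-p_1-p_2>0$, and let $\omega=\sqrt{p_1p_2}/p_0$. Then*

$$G:=p_1^2(1-p_1+p_2)^2+p_2^2(1-p_2+p_1)^2\le2\max\Big\{\frac14,\frac{\omega}{1+2\omega}\Big\}^2.\tag{10}$$

With $\Sigma=(p_1+p_2)/p_0$ and $q=\omega^2\le\Sigma^2/4$, substitution gives

$$G=\frac{\Sigma^2+4q\Sigma+8q^2-2q}{(1+\Sigma)^4}.$$

Suppose that $q\ge1/4$. The numerator has nonnegative coefficients as a polynomial in $\Sigma$, and $\Sigma^k/(1+\Sigma)^4$ is nonincreasing on $[1,\infty)$ for $k=0,1,2$. Since $\Sigma\ge2\omega\ge1$, $G$ is at most its value at $\Sigma=2\omega$. That value is $2(\omega/(1+2\omega))^2$.

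Suppose that $q\le1/4$. For fixed $\Sigma$, $G$ is convex in $q$, so it suffices to check the endpoints of $[0,\min\{1/4,\Sigma^2/4\}]$.

- At $q=0$, we have $G=\Sigma^2/(1+\Sigma)^4\le1/16$.
- At $q=1/4$ with $\Sigma\ge1$, we have $G=\Sigma/(1+\Sigma)^3\le1/8$.
- At $q=\Sigma^2/4$ with $\Sigma\le1$, we have $G=\Sigma^2/(2(1+\Sigma)^2)\le1/8$.

**Step 7: The upper bound in (a).** By (b), we may assume that $N$ is large. Put $\varepsilon=1/\log N$ and $\eta=\log\log N/\log N$. All implied constants below are absolute.

If $t\le\frac14\log N$, then $\lambda=O(N^{-3/4})$. Part (b) gives $\Lambda\le1+O(N^{-1/4}\log N)$, which suffices because $\Psi\ge1$.

Now let $t>\frac14\log N$, so that $\lambda\ge N^{-3/4}/2$. Since $\sqrt N\lambda t\le2\Psi$, we have $\sqrt N\delta\le4\Psi/t$ and $m\le2\Psi/\sqrt{N\lambda}$. Thus (9) gives

$$\Lambda\le\sqrt{1+N\Gamma^2}+\sqrt N\delta+3m\le\sqrt{1+N\Gamma^2}+O(\varepsilon)\Psi .$$

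It remains to prove that $\Gamma\le(1+O(\eta))\mu t$. Write $t=\sqrt2(\log N+\Delta)$.

*Case 1: $\Delta\ge\log\log N$.* Here $\mu\ge\nu\ge1/(2+\varepsilon)$, and the bound $\Gamma\le t/2$ suffices.

*Case 2: $\Delta\le-\log\log N$.* Here $\pi_2=O(e^{t/\sqrt2}/N)=O(\varepsilon)$. Also $\pi_1\le2\lambda\le4\mu$. Hence $\Gamma\le\gamma t\le(1+O(\varepsilon))\mu t$.

*Case 3: $|\Delta|<\log\log N$.* Here $\lambda=1/2$ and $\mu=\max\{1/4,\nu\}$. Take $r,s,z$ as in the definition of $\Gamma$, and order the coordinates so that $p=\operatorname{softmax}(s)$ is nonincreasing. If $p_2\le\varepsilon$, then (2) gives $\|J(p)z\|\le(1/4+\varepsilon)t$, as required.

Assume that $p_2>\varepsilon$. By Jensen's inequality,

$$Z:=\sum_{j\ge3}e^{s_j}\ge(N-2)e^{-t/\sqrt{N-2}}.$$

For $j=1,2$ we have $e^{s_j}\ge\varepsilon Z$, so $r_j\ge s_j\ge\log N-O(\log\log N)$. Since also $r_1+r_2\le\sqrt2t=2\log N+2\Delta$, we obtain

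$$|z_1|,|z_2|\le\max\{r_1,r_2\}\le(1+O(\eta))\,t/\sqrt2.\tag{11}$$

Let $p'=(p_1,p_2,0,\dots,0)$ and $J'=\operatorname{diag}(p')-p'p'^\top$. Then

$$\|p-p'\|^2\le p_3\le\pi_3\le N^{\sqrt{2/3}-1+o(1)}=O(N^{-1/6}),$$

and so $\|J(p)-J'\|\le3\|p-p'\|=O(N^{-1/12})$.

The parameter of Step 6 satisfies $\omega=e^{(s_1+s_2)/2}/Z\le e^{t/\sqrt2}/Z$. Therefore $\omega/(1+2\omega)\le\nu e^{t/\sqrt{N-2}}$. By (10) and (11),

$$\|J'z\|\le\max\{|z_1|,|z_2|\}\sqrt G\le(1+O(\eta))\mu t.$$

Since $\mu\ge1/4$, replacing $J'$ by $J(p)$ adds only $O(N^{-1/12})\mu t$. This completes the upper bound.

**Step 8: The lower bounds.** The inputs below lie on the boundary of the ball. To allow every perturbation direction, carry out each construction at a radius $t'<t$ and let $t'\uparrow t$. The resulting bounds are continuous in the radius.

Take $d=2$, $H=1$ and $W^K=W^V=I$. Let $\sigma(\zeta)=(\max\{\zeta_1,\zeta_2\},\min\{\zeta_1,\zeta_2\})$ be GroupSort (Anil et al., 2019), and put $u_\pm=(1,\pm1)^\top/\sqrt2$.

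*Two distinguished tokens.* Let $W^S=u_-^\top$, so that $g(\zeta)=|\langle u_-,\zeta\rangle|$. Let $W^Q$ be rotation by a right angle. On inputs $x_j=z_ju_-$, the scores are $s_{ij}=|z_j|$.

At $z=\frac t{\sqrt2}(1,-1,0,\dots,0)$, every row has the same weights $p$, with $p_1=p_2=\nu$ and $J(p)z=\nu z$. The one-sided derivative in the direction $\dot x_j=\xi_ju_-$ is

$$\dot y_i=\langle p+\nu|z|,\xi\rangle\,u_-\quad\text{for every }i,$$

where $|z|$ is taken entrywise. The kinks at $j\ge3$ contribute nothing, because $(J(p)z)_j=0$ there. Thus $\Lambda\ge\sqrt N\,\|p+\nu|z|\|$.

Keeping only the first two coordinates proves the lower bound in (c). Since both summands are nonnegative, we also get

$$\Lambda^2\ge N\|p\|^2+N\nu^2t^2\ge1+N\nu^2t^2.$$

*One distinguished token.* Let $W^S=u_+^\top$, so that $g(\zeta)=\langle u_+,\zeta\rangle$, and let $W^Q=I$. Take $x_j=z_ju$, where $u$ is a unit vector and

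$$z=\frac{t}{\sqrt{N(N-1)}}\,(N-1,-1,\dots,-1).$$

Every row has weights $p=\operatorname{softmax}(\langle u_+,u\rangle z)$. As $\langle u_+,u\rangle$ runs from 0 to 1, $p_1$ increases from $1/N$ to $\pi_1$. Choose $u$ in this range so that $p_1=\lambda$. Then

$$(J(p)z)_1=\lambda(1-\lambda)(z_1-z_2)\ge\lambda(1-\lambda)t.$$

In the direction $\dot x_j=\xi_ju_+$, where $\xi$ may now be any unit vector,

$$\dot y_i=\langle p,\xi\rangle u_++\langle J(p)z,\xi\rangle u .$$

If $\pi_1\le1/2$, then $u=u_+$. The entries of $p+J(p)z$ sum to 1 and $p_1\ge1/N$, so

$$\Lambda^2\ge N\|p+J(p)z\|^2=1+N\|p+J(p)z-\mathbf 1/N\|^2\ge1+N\lambda^2(1-\lambda)^2t^2 .$$

If $\pi_1>1/2$, take $\xi=(1,0,\dots,0)$. Since $\langle u_+,u\rangle\ge0$, we get $\Lambda^2\ge N(1/4+t^2/16)$. This implies the same bound, because $N\ge4$ and $\lambda=1/2$.

Together, the two constructions give $\Lambda\ge\Psi$. ∎

## B Proof of Theorem 4.2

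Write $C=\cosh\tau$ and $S=\sinh\tau$. By (4), the vectors $s^h,z^h$ of Appendix A now lie in $[-\tau,\tau]^N$. Fix $s,z$ in this cube, and let $p=\operatorname{softmax}(s)$. Write $\rho_j=Np_j=\ell e^{s_j}$, where $\ell=N/\sum_ke^{s_k}$. Let $\mathbb E$ denote the uniform average over $j$, so that $\mathbb E\rho=1$.

**Step 1: The value term satisfies $\sqrt N\|p\|\le C$.** We use the standard argument for the Kantorovich inequality. Since $(\ell e^\tau-\rho_j)(\rho_j-\ell e^{-\tau})\ge0$,

$$\rho_j^2\le2C\ell\rho_j-\ell^2.\tag{12}$$

Averaging gives $N\|p\|^2=\mathbb E\rho^2\le2C\ell-\ell^2\le C^2$.

**Step 2: The key term satisfies $\sqrt N\|J(p)z\|\le\tau\kappa(\tau)$.** By convexity in $z$, we may take $z=\tau\epsilon$ with $\epsilon\in\{\pm1\}^N$. Changing the sign of $z$ if needed, assume that $w:=-\langle p,\epsilon\rangle\ge0$. Let $f$ be the fraction of indices with $\epsilon_j=1$. By (12),

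$$K:=\frac{N\|J(p)z\|^2}{\tau^2}=\mathbb E[\rho^2(\epsilon+w)^2]\le2C\ell(1-w^2)-\ell^2\,\mathbb E(\epsilon+w)^2 .$$

The last average has the two expressions

$$\mathbb E(\epsilon+w)^2=(1-w)^2+4wf=(1+w)^2-4w(1-f).$$

The positive and negative indices have $p$-masses $(1-w)/2$ and $(1+w)/2$. Therefore

$$f\ell\ge\tfrac12(1-w)e^{-\tau},\qquad(1-f)\ell\le\tfrac12(1+w)e^{\tau}.$$

Substitute the first inequality into the first expression, and the second into the second. With $M=C+wS$, this gives

$$K\le M^2-\big(M-\ell(1-w)\big)^2,\qquad K\le M^2-\big(\ell(1+w)-M\big)^2 .$$

Use the first bound if $\ell\le M$, and the second otherwise. In each case the quantity inside the subtracted square is at least $wM$. Hence $K\le(1-w^2)M^2\le\kappa(\tau)^2$.

**Step 3: Proof of (a).** By (3), $\|J(p)z\|_1\le\tau$. The entries of $J(p)z$ sum to zero, so its positive and negative parts each have $\ell_1$ norm at most $\tau/2$. Hence $\|J(p)z\|\le\tau/\sqrt2$. Also $\|p\|\le1$.

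The numbers $\|v\|^2$ and $\|b\|^2$ are convex combinations of $\|p^h\|^2$ and of $\|J(p^h)z^h\|^2$, respectively. Therefore

$$\sqrt N\|v\|\le\min\{C,\sqrt N\},\qquad\sqrt N\|b\|\le\tau\min\{\kappa(\tau),\sqrt{N/2}\}.$$

Now apply (6) with $m=\tau$.

**Step 4: A family of lower bounds.** As before, boundary inputs are handled by approaching the radius from below. Take $d=2$, $H=1$, $W^S=(1,0)$ and $W^K=W^V=I$. Let $W^Q$ be rotation by $\phi\in(0,\pi/2)$. Use tokens $x_j=(z_j,0)$ with $z=\tau\epsilon$, where both signs occur.

Let $\sigma$ apply the following continuous function $g$ to each coordinate. It has $g(0)=0$, slope $-1$ on small intervals centered at $-\tau(1\pm\cos\phi)$, and slope $1$ elsewhere. Then $s_{ij}=g(z_i\cos\phi+z_j)$, and the slope of $g$ at this argument is $\epsilon_j$.

As the intervals shrink, $g$ tends uniformly to the identity, so every attention row tends to $p=\operatorname{softmax}(z)$. The sign of $(J(p)z)_j$ is $\epsilon_j$. The Jacobian of the first output coordinates with respect to the first input coordinates therefore tends to

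$$\mathbf 1a^\top+m\cos\phi\,I,\qquad a=p+|J(p)z|,\quad m=\|J(p)z\|_1.$$

Letting $\phi\to0$ gives $\Lambda^{\rm tok}(N,\tau)\ge\|\mathbf 1a^\top+mI\|$.

As $N$ and the fraction of positive tokens vary, $w=-\langle p,\epsilon\rangle$ ranges over a dense subset of $(-1,1)$. The identity $\sum_jp_j/\rho_j=1$ gives $\ell=C+wS$. Summing over the two groups of tokens gives

$$N\|p\|^2=C^2-w^2S^2,\qquad N\|J(p)z\|^2=\tau^2(1-w^2)(C+wS)^2,$$

$$m=\tau(1-w^2),\qquad a_j=p_j(1+\tau+\tau w\epsilon_j),\qquad\|a\|_1=1+m.$$

**Step 5: Proof of (b).** Let $\Lambda_*=\sup_N\Lambda^{\rm tok}(N,\tau)$. By (7), $\Lambda_*\ge\sqrt N\|a\|\ge\sqrt N\|J(p)z\|$. Optimizing over $w$ gives $\Lambda_*\ge\tau\kappa(\tau)$.

Letting $w\to0$ instead, (7) gives $\Lambda_*\ge L_0$, where $L_0$ is the positive root of

$$L_0(L_0-A)=\tau(1+2\tau),\qquad A=(1+\tau)C.$$

Since $A\ge1+\tau$, we have $L_0\ge1+2\tau$.

Next, $\kappa(\tau)\le C\max_w\sqrt{1-w^2}(1+w)=\frac{3\sqrt3}4C\le\frac43C$. It follows that $\frac34T(\tau)\le A+q$, where $q=(3\tau-C)/4$. If $q\le0$, then $A+q\le L_0$. Otherwise $0<q<2/3$, because

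$$\max_\tau(3\tau-\cosh\tau)=3\operatorname{arsinh}3-\sqrt{10}<8/3.$$

Using $C=3\tau-4q$, we get

$$(A+q)q=3q\tau^2+(3q-4q^2)\tau-3q^2\le2\tau^2+\tau .$$

So $A+q\le L_0$ in this case too, and $\Lambda_*\ge\frac34T(\tau)$.

The two asymptotic statements now follow. As $\tau\to0$, we have $T(\tau)=1+2\tau+O(\tau^2)$. As $\tau\to\infty$, we have $T(\tau)\sim\tau\kappa(\tau)\sim\frac{3\sqrt3}8\tau e^\tau$.

**Step 6: Proof of (c).** Let $n=\sqrt N\ge3$. We claim that $\min\{\cosh\tau,n\}\le1+\frac47(n-1)\tau$. For $\tau\le7/4$, this follows from convexity and $\cosh(7/4)<3$. For larger $\tau$, the right side is at least $n$. Therefore

$$T_N(\tau)\le1+\tau\Big(\frac47(n-1)+\frac n{\sqrt2}+1\Big)<1+\frac{\tau n^2}2 .$$

The last inequality holds at $n=3$, and the gap increases with $n$. ∎

## C Proof of Corollary 4.3

The projection $\Pi_R$ is 1-Lipschitz and takes values in the token ball. On that ball, each OLSA layer is 1-Lipschitz by Theorem 4.2(a). Each also maps the ball into itself, because Cauchy–Schwarz and Step 1 of Appendix B give

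$$\alpha_2^2\|y_i\|^2\le\sum_h\|p_{i\cdot}^h\|^2\sum_j\|W_h^Vx_j\|^2\le\min\{\cosh^2\tau,N\}\,R^2\le\alpha_2^2R^2 .$$

Tokenwise 1-Lipschitz maps that fix the origin have the same two properties. Both properties are preserved by composition and by averaging with the identity. Finally, the pooling is 1-Lipschitz by Cauchy–Schwarz, as observed in the OLSA paper. The classifier is therefore $\|W\|$-Lipschitz. ∎
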